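# Tight Busy Beaver Bounds for Learning Outcome Utilities with the Universal IRL Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everitt, Filan, Daswani and Hutter proposed a universal prior for inverse reinforcement learning. It assumes a perfectly rational principal and weights her computable belief and utility function by their complexity. Rationality was meant to separate a utility function $w$ from its opposite $1-w$. We determine how much it achieves for computable utility functions that depend only on the principal's observations, with finite action and observation sets. Let $\alpha$ be the inverse of the a priori busy beaver function. Among utility functions indifferent to events after time $T$, the largest log posterior odds of $w$ against $1-w$, over data of any length, is $\alpha(T)+O(1)$. Among utility functions that never become indifferent, the largest number of bits by which $t$ observations can push the posterior below the prior is $\alpha(\alpha(t))+O(1)$. Every function of the second kind keeps a posterior bounded away from zero, whatever the data.

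## 1 Introduction

An agent that learns our values by watching us should at least find out whether we are seeking an outcome or avoiding it. An error of scale may do no harm. An error of sign makes the agent work against us.

Inverse reinforcement learning (IRL) infers the utility function of a *principal* from her actions (Ng and Russell, 2000). Sezener (2015) suggested weighting the possible explanations by program length. Everitt et al. (2015, Section 4.3.1) objected that a maximiser of $w$ and a minimiser of $1-w$ are about equally simple and behave identically. Armstrong and Mindermann (2018, Proposition 8) made this symmetry part of a general impossibility result: negating both the planner and the reward changes complexity by only a constant.

That argument needs an irrational planner. The prior of Everitt et al. admits only optimal planners, and is uncertain about the principal's belief instead. They state that this avoids the sign problem. They also ask which utility functions can be learned (their Remark 23), and whether the posterior converges to the truth (their Section 6).

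It is well known that beliefs and utilities can be traded against each other (Schervish et al., 1990), and that IRL is sensitive to errors in the behavioural model (Skalse and Abate, 2024). The construction closest to ours is the dogmatic prior of Leike and Hutter (2015, Theorem 7). It keeps a reward maximiser on a prescribed policy by threatening deviations with zero reward.

These results do not tell us how large the posterior odds can become. The prior charges for the belief and the utility function *separately*. A belief tailored to $1-w$ may have to contain a second description of $w$. The false explanation would then lose $K(w)$ bits, which for values as complex as ours would be an overwhelming penalty. The question is whether this penalty can be avoided.

**Our contributions.** We study computable *outcome utilities*, which depend on the principal's observations but not directly on her actions. The prior itself ranges over all computable beliefs and utility functions. Let
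$$\alpha(r)=-\log\sum_{s\ge r}2^{-K(s)} .$$
This inverse busy beaver function tends to infinity more slowly than any unbounded nondecreasing computable function. We show the following.

- If an outcome utility $w$ is indifferent to events after time $T$, no data favour it over $1-w$ by more than $\alpha(T)+O(1)$ bits, however complex $w$ is. For any outcome utility, the bound $K(w)+O(1)$ holds (Theorem 8).
- The first bound is attained up to an additive constant, and the second up to a logarithmic term (Theorem 13). Rationality therefore does break the constant-cost symmetry, but $n$ bits of evidence require a busy beaver lifetime.
- If an outcome utility $v$ never becomes indifferent, $t$ observations give at most $\min\{K(v),\alpha(\alpha(t))\}+O(1)$ bits of evidence against it (Theorem 9). In particular, the posterior does not converge to the truth. The rate $\alpha(\alpha(t))$ is attained up to an additive constant (Theorem 15).

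The upper bounds hold on every history, so they also cover agents that experiment on the principal.

**Outline.** Section 2 gives the model. Section 3 constructs beliefs that hide the principal's utility function. Section 4 constructs examples that attain the resulting bounds. Section 5 discusses consequences and limitations.

## 2 Preliminaries

**Principals.** Let $\mathcal B$ and $\mathcal X$ be finite sets of actions and observations, both containing $0$ and $1$. At time $t$ the principal takes an action $b_t$ and then observes $x_t$. In the model of Everitt et al., $x_t$ consists of the agent's world action and the world's response. A history of length $t$ is $h=b_1x_1\dots b_tx_t$, with prefixes $h_{1:s}$ and $h_{<s}=h_{1:s-1}$.

A *kernel* $\psi$ gives a distribution $\psi(\cdot\mid hb)$ on $\mathcal X$ for every $h$ and $b$. A *belief* is a computable, strictly positive kernel. We write
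$$\psi(h)=\prod_{s\le t}\psi(x_s\mid h_{<s}b_s),\qquad \psi^h(x\mid h'b)=\psi(x\mid hh'b).$$
A *utility function* is a computable map $w$ from histories to $[0,1]$.

Fix a rational discount $\gamma\in(0,1)$. For a deterministic policy $\pi$ and a history $h$ of length $t$, let
$$Q^\pi_{\psi,w}(hb)=\mathbb E^\pi_\psi\Big[\sum_{s>t}\gamma^{s-t-1}w(h_{1:s})\Bigm| hb\Big].$$
Put $Q_{\psi,w}=\max_\pi Q^\pi_{\psi,w}$ and $A_{\psi,w}(h)=\arg\max_bQ_{\psi,w}(hb)$. The principal acts optimally and breaks ties uniformly. The likelihood of her actions is thus
$$P_{\psi,w}(h)=\prod_{s\le t}\frac{\mathbf 1[b_s\in A_{\psi,w}(h_{<s})]}{|A_{\psi,w}(h_{<s})|}.$$

**Complexity.** Logarithms are binary, and $K$ is prefix complexity (Li and Vitányi, 2008). An *index* of a computable real function $f$ is the number, in a standard enumeration, of a machine that approximates $f$ to any requested precision. We fix an index $i(f)$ of least complexity and put $K(f)=K(i(f))$. Let $K_k(s)$ be the length of the shortest program for $s$ found in $k$ steps of dovetailing, or $\infty$ if none is found.

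The constants $c>0$ and those in $O(\cdot)$ depend only on the reference machine, the enumeration, $\mathcal B$, $\mathcal X$ and $\gamma$, unless stated otherwise.

**Definition 1** (Universal IRL Posterior)**.** Let
$$L(w,h)=\sum_\psi2^{-K(\psi)}P_{\psi,w}(h),\qquad Z(h)=\sum_w2^{-K(w)}L(w,h),$$
where the sums range over all beliefs and all utility functions. The posterior is
$$M(w\mid h)=2^{-K(w)}L(w,h)/Z(h).$$

This is equation (24) of Everitt et al., normalised. Note that $L\le1$.

**Definition 2** (Outcome Utilities)**.** A utility function $w$ is an *outcome utility* if $w(h)=w(x_{1:t})$ depends only on the observations. Its *return* is
$$G_w(x_{1:\infty})=(1-\gamma)\sum_{s\ge1}\gamma^{s-1}w(x_{1:s}).$$
An outcome utility $w$

- has *lifetime at most* $T$ if $w(x_{1:s})$ depends only on $s$ whenever $s>T$;
- is *settled* at $u\in\mathcal X^*$ if $G_w$ is constant on the infinite extensions of $u$;
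- is *persistent* if it is settled nowhere.

Every nonconstant function of the latest observation is persistent. Where $w$ is settled, all actions tie under every belief.

Under the uniform belief, all actions tie for every outcome utility $w$. Hence
$$L(w,h)\ge c\,|\mathcal B|^{-t},\tag{1}$$
and the following quantities are finite.

**Definition 3** (Evidence)**.** For outcome utilities $w$ and $v$, the *evidence for the sign of* $w$ and the *evidence against* $v$ are
$$S(w,h)=\log\frac{M(w\mid h)}{M(1-w\mid h)},\qquad R(v,h)=\log\frac{2^{-K(v)}}{M(v\mid h)}=\log\frac{Z(h)}{L(v,h)}.$$

Since $K(1-w)=K(w)+O(1)$, we have
$$S(w,h)=\log\frac{L(w,h)}{L(1-w,h)}+O(1).\tag{2}$$

We define $\alpha(r)$ for real $r\ge0$ by the formula in the introduction, summing over integers $s$. It is nondecreasing and unbounded, and $\alpha(n)\le K(n)$ for integers $n$. Up to rounding, its inverse is the a priori busy beaver function $BP'$ of Andreev (2017). The next lemma collects standard facts of the kind found there and in Bienvenu and Shen (2012). Appendix A gives a proof.

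**Lemma 4** (Properties of $\alpha$)**.**

1. *For each computable $f:\mathbb N\to\mathbb N$, $\alpha(f(n))\le\alpha(n)+O(1)$, with a constant depending on $f$.*
2. *If $\rho_k$ is a computable nondecreasing sequence of rationals in $[0,1]$ with limit $\rho^*$, then $\rho^*-\rho_k=O(2^{-\alpha(k)})$, with a constant depending on the sequence.*
3. *There are uniformly decidable sets $D_N\subseteq\mathbb N$ with $|D_N|\le2^N$ such that, whenever $N>\alpha(t)$ for an integer $t$, the set $D_N$ contains a number greater than $t$.*

## 3 Beliefs That Hide the Utility Function

We will turn explanations of the data into rival explanations and add up their weights. For this, the rival beliefs must be distinct.

For $j\in\mathbb N$, let $\theta_j$ give observation $0$ probability $1/(j+2)$ and divide the rest evenly. A belief has *tag* $j$ if $\psi(\cdot\mid hb)\to\theta_j$ as $|h|\to\infty$. Beliefs with different tags are different. We use tuples as tags through a computable encoding.

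### 3.1 Mirror Beliefs

The first construction reverses the principal's view of what her actions accomplish. It makes no reference to her utility function.

**Lemma 5** (Mirror)**.** *From an index of a belief $\psi$ and numbers $n,j$, one can compute an index of a belief $\bar\psi$ with tag $j$ such that*
$$A_{\bar\psi,1-w}(h)=A_{\psi,w}(h)$$
*for every history $h$ and every outcome utility $w$ of lifetime at most $n$.*

*Proof.* Put $\varepsilon=\frac12|\mathcal X|^{-n}$. For $|h|\le n$, define
$$\bar\psi(h)=\frac{|\mathcal X|^{-|h|}-\varepsilon\psi(h)}{1-\varepsilon}.\tag{3}$$
These numbers are positive, equal $1$ at the empty history, and satisfy $\sum_x\bar\psi(hbx)=\bar\psi(h)$. Their ratios therefore define the first $n$ steps of a belief. For $|h|\ge n$, put $\bar\psi(\cdot\mid hb)=\theta_j$.

If $|h|\ge n$, all actions tie for both principals. Suppose $|h|=t<n$, and let $Y=\sum_{s=t+1}^n\gamma^{s-t-1}w(x_{1:s})$. Multiply (3) by $Y$ and sum over the length-$n$ continuations of $hb$ that follow a policy $\pi$. This gives
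$$(1-\varepsilon)\bar\psi(h)\,\mathbb E^\pi_{\bar\psi}[Y\mid hb]=|\mathcal X|^{-n}\sum_{x_{t+1:n}}Y-\varepsilon\psi(h)\,\mathbb E^\pi_\psi[Y\mid hb].$$
The first term on the right depends on neither $b$ nor $\pi$. Nor does the utility received after time $n$. Hence, for some number $a(h)$,
$$Q^\pi_{\bar\psi,1-w}(hb)=a(h)+\frac{\varepsilon\psi(h)}{(1-\varepsilon)\bar\psi(h)}\,Q^\pi_{\psi,w}(hb).$$
The coefficient is positive, so the optimal actions agree. □

The two principals even rank all policies in the same order. Asking them to compare plans would not separate them either.

### 3.2 Steering Beliefs

The second construction makes a principal with outcome utility $v$ imitate an arbitrary principal $(\psi,w)$. She believes that she enjoys a small advantage over chance, and that the advantage shrinks whenever she deviates. This adapts the dogmatic prior of Leike and Hutter (2015). Our version reproduces ties exactly, and it can be used without knowing which outcomes $v$ dislikes.

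Fix a tag $j$ and write $\theta=\theta_j$. Let $\mathbb E_\theta$ denote expectation over independent observations drawn from $\theta$, and let $g(u)=\mathbb E_\theta[G_v\mid u]$. Since $|g(x_{1:s})-G_v(x_{1:\infty})|\le\gamma^s$,
$$v\text{ is settled at }u\iff g\text{ is constant on }u\text{ and its extensions}.\tag{4}$$

A *lever* is a computable map $\phi:\mathcal X^*\times\mathcal B\times\mathcal X\to[-1,1]$ with $\sum_x\theta(x)\phi(u,b,x)=0$. Its *gain* for $v$ is
$$\kappa(u,b)=\sum_x\theta(x)\phi(u,b,x)g(ux),\qquad\kappa^*(u)=\max_b\kappa(u,b).$$

**Lemma 6** (Steering)**.** *Let $\psi$ be a belief, $w$ a utility function, $\phi$ a lever, and $J\subseteq\mathcal X^*$ a decidable set. From $j$ and their indices one can compute an index of a belief $\psi'$ with tag $j$ and the following property.*

*Let $v$ be any outcome utility such that $\kappa^*\ge0$ everywhere and $\kappa(u,b)=\kappa^*(u)$ for all $u\notin J$ and all $b$. Let $h$ have observation string $u\notin J$, and suppose $\kappa^*$ is positive at $u$ or at some extension of $u$. Then $A_{\psi',v}(h)=A_{\psi,w}(h)$.*

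*Proof.* Let $\Delta(hb)=\max_{b'}Q_{\psi,w}(hb')-Q_{\psi,w}(hb)\ge0$. This is computable by truncating the discounted sums. Along a history of length $t$, define
$$\sigma_s=\exp\Big(-\sum_{r\le s:\ x_{<r}\notin J}\Delta(h_{<r}b_r)\Big),\qquad\Lambda_t=1+\sum_{s\le t}2^{-s-1}\sigma_s\,\phi(x_{<s},b_s,x_s),$$
and put $\psi'(h)=\Lambda_t\prod_{s\le t}\theta(x_s)$.

We have $\Lambda_t\in[\frac12,\frac32]$. Since $\sigma_s$ does not depend on $x_s$ and $\phi$ has mean zero, $\sum_x\psi'(hbx)=\psi'(h)$. So $\psi'$ is a belief. It has tag $j$ because $\Lambda_{t+1}/\Lambda_t\to1$ uniformly.

Fix $h$ of length $t$ as in the statement, an action $b$, and a policy $\pi$. Future actions are then functions of the observations. Under $\psi'$, the future observations have density $\Lambda_\infty/\Lambda_t$ with respect to independent draws from $\theta$. Expanding $\Lambda_\infty$ and conditioning its $s$-th term on $x_{<s}$ gives
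$$\mathbb E^\pi_{\psi'}[G_v\mid hb]=g(u)+\frac1{\Lambda_t}\sum_{s>t}2^{-s-1}\,\mathbb E_\theta[\sigma_s\kappa(x_{<s},b_s)\mid u].\tag{5}$$

For every $s>t$,
$$\sigma_s\kappa(x_{<s},b_s)\le\sigma_s\kappa^*(x_{<s})\le\sigma_{t+1}\kappa^*(x_{<s}).$$
Equality holds throughout for a policy that takes actions with $\Delta=0$ outside $J$ and maximises $\kappa$ inside $J$. The maximum of (5) over $\pi$ is therefore
$$g(u)+\exp(-\Delta(hb))\cdot\frac{\sigma_t}{\Lambda_t}\sum_{s>t}2^{-s-1}\,\mathbb E_\theta[\kappa^*(x_{<s})\mid u].$$
The factor multiplying $\exp(-\Delta(hb))$ is positive and independent of $b$. Given $h$, maximising the expected return is the same as maximising $Q_{\psi',v}$. So the optimal actions are exactly those with $\Delta(hb)=0$. □

**Corollary 7** (Steering a Known Utility)**.** *From $j$ and indices of $\psi$, $w$ and an outcome utility $v$, one can compute an index of a belief $\psi'$ with tag $j$ such that $A_{\psi',v}(h)=A_{\psi,w}(h)$ wherever $v$ is not settled.*

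*Proof.* Take $J=\emptyset$ and $\phi(u,b,x)=g(ux)-g(u)$. Then $\kappa(u,b)=\sum_x\theta(x)(g(ux)-g(u))^2$. Apply (4) and Lemma 6. □

### 3.3 Limits on the Evidence

**Theorem 8** (Upper Bound on Sign Evidence)**.** *For every outcome utility $w$ and every history $h$ of length $t$,*
$$S(w,h)\le\min\{K(w),\ t\log|\mathcal B|\}+O(1).$$
*If $w$ has lifetime at most $T$, then also $S(w,h)\le\alpha(T)+O(1)$.*

*Proof.* By (2), it suffices to compare $L(w,h)$ and $L(1-w,h)$. The bound $t\log|\mathcal B|$ follows from (1).

For the bound $K(w)$, apply Corollary 7 to each belief $\psi$, with $v=1-w$ and tag $(i(\psi),i(w))$. The resulting beliefs are distinct and have complexity at most $K(\psi)+K(w)+O(1)$. Where $v$ is settled, so is $w$, and all actions tie for both principals. Hence $P_{\psi',1-w}=P_{\psi,w}$. Summing over $\psi$ gives
$$L(1-w,h)\ge c\,2^{-K(w)}L(w,h).$$

For the last bound, apply Lemma 5 to each $\psi$ and each $n\ge T$, with tag $(i(\psi),n)$. The mirrors are distinct and have complexity at most $K(\psi)+K(n)+O(1)$. Therefore
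$$L(1-w,h)\ge c\sum_{n\ge T}2^{-K(n)}L(w,h)=c\,2^{-\alpha(T)}L(w,h).\qquad\square$$

For persistent utilities we can steer without knowing $v$. The principal believes that she will gain some control over her observations once a password appears, and that she will gain less if she has deviated. That control is useful for most goals is a familiar idea (Turner et al., 2021). Here it is useful for every persistent goal.

**Theorem 9** (Upper Bound on Refutation)**.** *For every persistent outcome utility $v$ and every history $h$ of length $t$,*
$$R(v,h)\le\min\{K(v),\ \alpha(\alpha(t))\}+O(1).$$
*In particular, $M(v\mid h)\ge c\,4^{-K(v)}$ for all $h$.*

*Proof.* Apply Corollary 7 to every pair $(\psi,w)$, with tag $(i(\psi),i(w),i(v))$. Summing over the pairs gives $L(v,h)\ge c\,2^{-K(v)}Z(h)$, which is the first bound.

For the second, take an integer $N>\alpha(t)$ and a password $z\in\{0,1\}^{N+1}$. With $D_N$ from Lemma 4, let
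$$J=\{u\in\mathcal X^*:\ u_{d+1:d+N+1}=z\text{ for some }d\in D_N\}.$$
This set is decidable uniformly in $(N,z)$ and closed under extension. Call $z$ *unused* if the observation string $x_{1:t}$ of $h$ is outside $J$. Each $d\in D_N$ rules out at most one password, so at least $2^N$ are unused.

Fix an unused $z$ and a pair $(\psi,w)$, and take the tag $j=(i(\psi),i(w),N,z)$. No prefix of $x_{1:t}$ is in $J$. But $D_N$ contains a number greater than $t$, so some extension of $x_{1:t}$ is in $J$. By persistence and (4), there are an extension $u'\in J$ of $x_{1:t}$ and a symbol $\xi$ with $g(u'\xi)\ne g(u')$.

Define the lever
$$\phi(u,b,x)=\mathbf 1[u\in J]\,\big(2\cdot\mathbf 1[b=1]-1\big)\big(\mathbf 1[x=\xi]-\theta(\xi)\big).$$
Its gain is zero outside $J$. Inside $J$, we have $\kappa^*(u)=\theta(\xi)|g(u\xi)-g(u)|$, which is positive at $u'$. Lemma 6 thus applies at every prefix of $h$, and gives a belief with $P_{\psi',v}(h)=P_{\psi,w}(h)$.

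This belief is determined by $j$ and $\xi$, so
$$K(\psi')\le K(\psi)+K(w)+K(N)+N+O(1).$$
The tags are distinct. Summing over unused $z$, over $N>\alpha(t)$ and over $(\psi,w)$ yields
$$L(v,h)\ge c\,Z(h)\sum_{N>\alpha(t)}2^{-K(N)}=c\,Z(h)\,2^{-\alpha(\lfloor\alpha(t)\rfloor+1)}.$$
Part 1 of Lemma 4 completes the proof. □

This answers the convergence question in the negative. Whatever the principal does, every persistent outcome utility keeps a fixed positive share of the posterior.

## 4 Examples That Attain the Bounds

One might expect a better mirror to remove the dependence on $T$ from Theorem 8. This section shows that no construction can do so.

### 4.1 Trials and Tests

A *payoff* of horizon $n$ is a function $W:\mathcal X^n\to\mathbb Q$. For a kernel $\psi$ and $|h|<n$, let
$$q_{\psi,W}(hb)=\min_\pi\mathbb E^\pi_\psi[W\mid hb].$$
An action is *minimising* at $h$ if it minimises $q_{\psi,W}(hb)$. Maximising actions are defined in the same way with maxima.

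The *utility function of* $W$ is
$$w(x_{1:n})=\frac12+\frac{W(x_{1:n})}{2+2\max|W|},$$
with $w=\frac12$ at all other lengths. It has lifetime at most $n$. A principal with utility $w$ maximises $W$, and one with utility $1-w$ minimises it.

All our examples use the same belief $\psi_0$ for the true principal. It ignores the past. After an action $b\in\{0,1\}$, it gives the observation $b$ probability $\frac34$ and divides the rest evenly. After any other action it is uniform. Thus an observation $x\in\{0,1\}$ has probability at most $\frac12$ unless the action is $x$.

For $y\in\{0,1\}^n$, write $h[y]=y_1y_1\dots y_ny_n$. In this history the principal asks for each symbol of $y$ in turn and receives it.

**Definition 10** (Trials and Tests)**.** A *trial* is a pair $(W,h)$ in which $W$ has horizon $|h|$. It *refutes* a kernel $\psi$ if some action in $h$ is not minimising for $W$ under $\psi$. A *test* is a trial $(W,h[y])$ in which each action is the unique maximising action for $W$ under $\psi_0$.

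Being a test is decidable, and we count the trial of horizon zero as a test.

We cannot decide which machines compute beliefs, so we extend refutation to all indices. Read each output of machine $i$ as a claim that a conditional probability lies in a closed rational interval. Let $\mathcal C_i$ be the set of kernels satisfying all these claims. It is compact in the product topology, and it equals $\{\psi\}$ if $i$ computes $\psi$. A trial *excludes* $i$ if it refutes every kernel in $\mathcal C_i$.

For trials $(W,h)$ and $(W',h')$ of horizons $n$ and $n'$, their *concatenation* at a rational scale $\eta>0$ is
$$\big(W(x_{1:n})+\eta W'(x_{n+1:n+n'}),\ hh'\big).$$

**Lemma 11** (Exclusion and Concatenation)**.**

1. *The relation "the trial excludes $i$" is computably enumerable.*
2. *Any finite set of indices excluded by $(W,h)$ is excluded by the concatenation for all sufficiently small $\eta$.*
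3. *After $h$, the minimising actions for the concatenation under $\psi$ are those for $W'$ under $\psi^h$, for every $\eta$.*
4. *A concatenation of tests is a test.*

*Proof.* A trial refutes $\psi$ exactly when the margin
$$\sum_{s\le n}\Big(q_{\psi,W}(h_{<s}b_s)-\min_bq_{\psi,W}(h_{<s}b)\Big)$$
is positive. The margin is a continuous semialgebraic function of finitely many conditional probabilities. By compactness, it is positive on $\mathcal C_i$ if and only if finitely many claims of machine $i$ imply that it is positive. Each such implication is decidable, because the first-order theory of the real field is decidable (Tarski, 1951). This proves part 1.

If $i$ is excluded, the margin is bounded away from zero on $\mathcal C_i$. Concatenation changes each $q$-value in the first $n$ steps by at most $\eta\max|W'|$. This proves part 2.

After step $n$ the first summand is fixed, which gives part 3. The same holds for maximising actions. Under $\psi_0$, moreover, the largest expectation of the second summand does not depend on the first $n$ steps, so it does not affect the choices made there. This gives part 4. □

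### 4.2 Seeking and Avoiding

The source of sign evidence is an asymmetry between seeking and avoiding. A maximiser with some control will pursue a large prize placed on one long observation string. For most strings, a minimiser can ignore the same prize, because she is very unlikely to hit it by accident.

**Lemma 12** (Needle)**.** *Let $W$ have horizon $n$, let $y$ be a binary string of length at most $n$, let $F$ be a finite set of kernels, and let $\varepsilon>0$. There is a test $(W',h[y'])$ of horizon at least $n$, with $y'$ extending $y$, such that*
$$|q_{\psi,W'}(hb)-q_{\psi,W}(hb)|<\varepsilon$$
*for all $\psi\in F$, all $h$ with $|h|<n$, and all $b$.*

*Proof.* Extend $y$ to length $n$, and let $\omega=\max W-\min W$. For $z\in\{0,1\}^\ell$, put $m=n+\ell$ and
$$W_z(x_{1:m})=W(x_{1:n})+\lambda\,\mathbf 1[x_{1:m}=yz],\qquad\lambda=4(\omega+1)(4/3)^m.$$

Consider step $s$ of $h[yz]$ under $\psi_0$. By continuing to follow $yz$, the principal hits this string with probability $(3/4)^{m-s+1}$. After any other action, the probability is at most $\frac12(3/4)^{m-s}$. The difference is worth at least $\frac\lambda4(3/4)^{m-s}>\omega$. Hence $(W_z,h[yz])$ is a test for every $z$.

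Now fix one of the finitely many triples $(\psi,h,b)$, and a policy attaining $q_{\psi,W}(hb)$. Let $p_z$ be the probability, given $hb$, that this policy produces the observations $yz$. Then
$$0\le q_{\psi,W_z}(hb)-q_{\psi,W}(hb)\le\lambda p_z,\qquad\sum_zp_z\le1.$$
The average increase over $z$ is at most
$$\lambda2^{-\ell}=4(\omega+1)(4/3)^n(2/3)^\ell,$$
which tends to zero with $\ell$. For large $\ell$, some $z$ therefore makes the sum of the increases over all triples smaller than $\varepsilon$. □

### 4.3 Tightness for the Sign

We now search for a test that excludes nearly as much prior weight as any test can. After such a test, most surviving beliefs must be indifferent at most steps. Otherwise Lemma 12 would turn their strict preferences into further refutations. Indifference is then penalised by random tie-breaking.

**Theorem 13** (Lower Bound on Sign Evidence)**.** *There is a computable sequence of outcome utilities $w_k$ and histories $h^{(k)}$, $k\ge1$, such that $w_k$ has lifetime at most $3k$,*
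$$P_{\psi_0,w_k}(h^{(k)})=1,\qquad\text{and}\qquad S(w_k,h^{(k)})\ge\alpha(k)-O(1).$$
*Consequently, over all histories and all outcome utilities of lifetime at most $T$,*
$$\sup_{w,h}S(w,h)=\alpha(T)+O(1).$$
*Moreover, infinitely many distinct $w_k$ satisfy $S(w_k,h^{(k)})\ge K(w_k)-O(\log K(w_k))$.*

*Proof.* **A nearly best test.** Let $\rho^*\le1$ be the supremum, over tests, of the total weight $\sum2^{-K(i)}$ of the indices that the test excludes.

Enumerate for $k$ steps the pairs consisting of a test and an index it excludes. Among the listed tests of horizon at most $k$, and the empty test, choose one that maximises $\sum2^{-K_k(i)}$ over its listed indices. Call this test $(W_k,h[y^k])$, its finite set of listed indices $E_k$, and the sum $\rho_k$.

The sequence $\rho_k$ is computable and nondecreasing, and it converges to $\rho^*$. By Lemma 4,
$$\delta_k:=\rho^*-\rho_k=O(2^{-\alpha(k)}).$$
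By the definition of $\rho^*$,
$$\text{a test that excludes }E_k\text{ excludes weight at most }\delta_k\text{ outside }E_k.\tag{6}$$

**The example.** Let $W^+$ be the payoff of horizon $2k$ that counts the ones. Then $(W^+,h[1^{2k}])$ is a test. Append it to $(W_k,h[y^k])$ at a scale that keeps $E_k$ excluded. Such a scale exists and can be found, by parts 1 and 2 of Lemma 11.

Let $w_k$ be the utility function of the resulting payoff, and let $h^{(k)}=h[y^k1^{2k}]$. The concatenation is a test, so $P_{\psi_0,w_k}(h^{(k)})=1$ and $L(w_k,h^{(k)})\ge2^{-K(\psi_0)}$.

**Few surviving beliefs are decisive.** For $1\le s\le2k$, let $F_s$ be the set of beliefs $\psi$ with $i(\psi)\notin E_k$ under which $1$ is the only minimising action at the $s$-th appended step. We claim that
$$\sum_{\psi\in F_s}2^{-K(\psi)}\le\delta_k.\tag{7}$$

Take a finite $F\subseteq F_s$. For $\psi\in F$, part 3 of Lemma 11 shows that action $0$ is not minimising for $W^+$ at $h[1^{s-1}]$ under $\psi^{h[y^k]}$. Apply Lemma 12 to these conditional beliefs, with payoff $W^+$ and $y=1^{s-1}0$. Choose $\varepsilon$ small enough to preserve the finitely many strict inequalities. The resulting test plays $0$ at step $s$, so it refutes all the conditional beliefs.

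Append this test to $(W_k,h[y^k])$ at a small scale. By Lemma 11, we obtain a test that excludes $E_k$ and also $i(\psi)$ for every $\psi\in F$. By (6), $F$ has weight at most $\delta_k$. As $F$ was arbitrary, (7) follows.

**The likelihood of the opposite utility.** If $i(\psi)\in E_k$, then $P_{\psi,1-w_k}(h^{(k)})=0$. For any other belief, each appended step $s$ with $\psi\notin F_s$ contributes a factor of at most $\frac12$. Either there are at least $k$ such steps, or $\psi$ belongs to more than $k$ of the sets $F_s$. In every case,
$$P_{\psi,1-w_k}(h^{(k)})\le2^{-k}+\frac1k\sum_{s=1}^{2k}\mathbf 1[\psi\in F_s].$$
Summing with (7), and using $\alpha(k)\le K(k)\le k+O(1)$, we get
$$L(1-w_k,h^{(k)})\le2^{-k}+2\delta_k=O(2^{-\alpha(k)}).$$
By (2), $S(w_k,h^{(k)})\ge\alpha(k)-O(1)$.

**Consequences.** For $T\ge3$, take $k=\lfloor T/3\rfloor$. Lemma 4 gives $\alpha(T)\le\alpha(3k+2)\le\alpha(k)+O(1)$. Together with Theorem 8, this determines the supremum. Smaller $T$ are covered by the constant.

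Finally, for any integer $T$, let $N=\lfloor\alpha(T)\rfloor+1$ and choose $k\in D_N$ with $k>T$. The number $k$ is determined by $N$ and its rank in $D_N$, so $K(w_k)\le N+O(\log(N+1))$. Also $S(w_k,h^{(k)})\ge N-O(1)$, and hence $K(w_k)\ge N-O(1)$ by Theorem 8. Letting $T\to\infty$ proves the last claim. □

The lifetime $T$ in Theorem 8 cannot be replaced by the length of the data. If the principal looks far enough ahead, each of her actions can carry a full bit about the sign.

**Proposition 14** (Short Histories)**.** *For every $t$, there are an outcome utility $w$ of finite lifetime and a history $h$ of length $t$ such that $P_{\psi_0,w}(h)=1$ and $S(w,h)\ge t-O(1)$.*

*Proof.* Choose a finite set $F$ of beliefs whose complement has weight at most $2^{-t}$. Among payoffs of horizon at least $t$, choose $W$ to maximise the number of triples $(\psi,h,b)$ such that $\psi\in F$, $|h|<t$, and $b$ is not minimising at $h$.

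For each $y\in\{0,1\}^t$, Lemma 12 gives a test whose history extends $h[y]$ and whose payoff keeps all these actions non-minimising. By the choice of $W$, it creates no further such triples. Let $w_y$ be its utility function.

For $\psi\in F$, the behaviour of the principal $(\psi,1-w_y)$ during the first $t$ steps is now the same for all $y$. Hence $\sum_yP_{\psi,1-w_y}(h[y])\le1$. Averaging over $y$ gives a string with $L(1-w_y,h[y])\le2^{-t}+2^{-t}$. Since $P_{\psi_0,w_y}(h[y])=1$, the claim follows from (2). □

With two actions, this matches the remaining bound of Theorem 8.

### 4.4 Tightness for Refutation

**Theorem 15** (Lower Bound on Refutation)**.** *Over all persistent outcome utilities $v$ and all histories $h$ of length $t$,*
$$\sup_{v,h}R(v,h)=\alpha(\alpha(t))+O(1).$$
*The lower bound holds on histories in which the principal always plays $1$.*

*Proof.* The upper bound is Theorem 9.

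Call a history or trial *constant* if all its actions are $1$. Its observations are unrestricted. The principal with belief $\psi_0$ and utility $\mathbf 1[x_s=1]$ always plays $1$, so $Z(h)\ge c$ on constant histories. It suffices to find a constant $h$ and a persistent $v$ with $L(v,h)=O(2^{-\alpha(\alpha(t))})$. Since $L\le1$, we may assume that $t$ is large.

**A best trial for small indices.** Let $N=\lfloor\alpha(t)\rfloor$. Let $r\le N$ be the largest number of indices below $N$ that a single constant trial excludes. Given $N$ and $r$, we can find such a trial $(W,h^0)$ by Lemma 11. Its horizon $n$ therefore satisfies
$$\alpha(n+N)\le K(n+N)=O(\log N).$$
For large $t$ this is less than $N\le\alpha(t)$. As $\alpha$ is nondecreasing, $t>n+N$.

**The survivors have no influence.** Suppose that $i(\psi)<N$ and that this index is not excluded. Then no constant trial refutes $\psi^{h^0}$, since concatenating it would exclude $r+1$ indices below $N$.

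So for every payoff $W'$, action $1$ is minimising under $\psi^{h^0}$ at every constant history. By backward induction, always playing $1$ minimises the expectation of $W'$. The same holds for $-W'$, so all policies give $W'$ the same expectation.

Now take $W'$ to be the indicator of an observation string, and take policies that play fixed action sequences. We see that the probability of every observation string under $\psi^{h^0}$ is independent of the actions. By positivity, so are the conditional probabilities. Thus all actions tie after $h^0$, for every outcome utility.

**The example.** Let $w$ be the utility function of $W$, and define
$$v(x_{1:s})=\begin{cases}1-w(x_{1:s})&s\le n,\\[2pt] \frac12+\eta\,\mathbf 1[x_s=1]&s>n.\end{cases}$$
For rational $\eta\in(0,\frac12]$, this is a persistent outcome utility. Its $Q$-values differ from those of $1-w$ by at most $\eta/(1-\gamma)$. For small $\eta$, the finitely many refuted beliefs with $i(\psi)<N$ therefore still have $P_{\psi,v}(h^0)=0$.

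Extend $h^0$ to a constant history $h$ of length $t$. The other beliefs with $i(\psi)<N$ have likelihood at most $2^{-(t-n)}\le2^{-N}$. The beliefs with $i(\psi)\ge N$ have total weight at most $2^{-\alpha(N)}$. Hence
$$L(v,h)\le2^{-N}+2^{-\alpha(N)}=O(2^{-\alpha(N)}).$$
Finally, $\alpha(\alpha(t))\le\alpha(N+1)\le\alpha(N)+O(1)$ by Lemma 4. □

## 5 Discussion

**Size of the bounds.** Since $\alpha(T)\le K(T')$ for every integer $T'\ge T$, any easily described bound on the principal's lifetime limits the evidence to the length of that description plus a constant. The constant may be large. It does not, however, grow with the amount of data or with the complexity of her values.

**Wireheading.** Everitt et al. (Theorem 22) argue that an IRL agent gains nothing by garbling the principal's actions, because it loses information about her utility. Mirrors show how easily this information can become worthless.

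Fix $T$ and any prior on beliefs, and average this prior with its image under the mirror for horizon $T$. No belief loses more than half its weight. By Lemma 5, however, $w$ and $1-w$ now have equal likelihood on every history, for every outcome utility of lifetime at most $T$. Suppose also that the prior on utilities is supported on this class and is symmetric under $w\mapsto1-w$. Then the agent's posterior mean utility is identically $\frac12$, and it is indifferent to silencing the principal.

**Limitations.** Some restriction on the utility functions is necessary. A function that directly rewards an action can be refuted by one choice. A constant function loses $\log|\mathcal B|$ bits of likelihood per step, so persistence cannot simply be dropped from Theorem 9.

Our bounds concern individual utility functions. We do not claim matching bounds for neighbourhoods or equivalence classes, or that the term $K(v)$ in Theorem 9 is tight. The examples in Section 4 are diagonal constructions. They show the most that the posterior can do, and are not meant as models of human values.

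## 6 Conclusions

Assuming a rational principal breaks the symmetry between an outcome utility and its opposite. For lifetime $T$, the most it can achieve is $\alpha(T)+O(1)$ bits. For persistent outcome utilities, the most evidence that $t$ observations can provide against a hypothesis is $\alpha(\alpha(t))+O(1)$ bits.

The mirror and steering principals plan perfectly, but may be quite wrong about what their actions do. A prior that learns more must penalise such beliefs on grounds other than description length. How little needs to be assumed about the accuracy of the principal's beliefs is left open.

## References

Andreev, M. (2017). Busy beavers and Kolmogorov complexity. arXiv:1703.05170.

Armstrong, S. and Mindermann, S. (2018). Occam's razor is insufficient to infer the preferences of irrational agents. In *Advances in Neural Information Processing Systems*. arXiv:1712.05812.

Bienvenu, L. and Shen, A. (2012). Random semicomputable reals revisited. In *Computation, Physics and Beyond*, LNCS 7160. Springer.

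Everitt, T., Filan, D., Daswani, M., and Hutter, M. (2015). Wireheading and value learning in rational agents. Early draft, November 18, 2015.

Leike, J. and Hutter, M. (2015). Bad universal priors and notions of optimality. In *Conference on Learning Theory*, pages 1244–1259.

Li, M. and Vitányi, P. (2008). *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition.

Ng, A. and Russell, S. (2000). Algorithms for inverse reinforcement learning. In *International Conference on Machine Learning*, pages 663–670.

Schervish, M. J., Seidenfeld, T., and Kadane, J. B. (1990). State-dependent utilities. *Journal of the American Statistical Association*, 85(411):840–847.

Sezener, C. E. (2015). Inferring human values for safe AGI design. In *Artificial General Intelligence*, pages 152–155. Springer.

Skalse, J. and Abate, A. (2024). Quantifying the sensitivity of inverse reinforcement learning to misspecification. In *International Conference on Learning Representations*. arXiv:2403.06854.

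Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Turner, A. M., Smith, L., Shah, R., Critch, A., and Tadepalli, P. (2021). Optimal policies tend to seek power. In *Advances in Neural Information Processing Systems*.

## A Omitted Proofs

*Proof of Lemma 4.* For part 1, we may replace $f$ by a strictly increasing computable upper bound. Since $K(f(s))\le K(s)+O(1)$,
$$\sum_{s\ge f(n)}2^{-K(s)}\ge\sum_{s\ge n}2^{-K(f(s))}\ge c\sum_{s\ge n}2^{-K(s)},$$
where $c$ depends on $f$.

For part 2, we use the coding theorem (Li and Vitányi, 2008) in the following form: a computable sequence $a_s\ge0$ with $\sum_sa_s\le1$ satisfies $a_s=O(2^{-K(s)})$. Apply it to $a_s=\rho_{s+1}-\rho_s$ and sum over $s\ge k$.

Part 3 follows the counting argument in the proof of Theorem 1(i) of Andreev (2017). Let $\Omega_d=\sum_{s<d}2^{-K_d(s)}$. This computable rational sequence starts at $0$, is nondecreasing, and converges to $\Omega=\sum_s2^{-K(s)}\le1$. Put
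$$D_N=\{d\ge1:\ \lfloor2^N\Omega_d\rfloor>\lfloor2^N\Omega_{d-1}\rfloor\}.$$
These sets are uniformly decidable, and $|D_N|\le2^N$. If $N>\alpha(t)$, then $\Omega-\Omega_t\ge2^{-\alpha(t)}>2^{-N}$. So $\lfloor2^N\Omega_d\rfloor$ increases at some $d>t$. □
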